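# A minimax-optimal low-rank surrogate for goal-oriented linear Bayesian experimental design: Application to sensor placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placing sensors for a Bayesian inverse problem requires the expected information gain (EIG) of a very large number of designs. Wu, Chen, and Ghattas approximate the goal-oriented EIG using two truncated eigendecompositions and bound the error, for all designs at once, by the discarded eigenvalues. We show that truncation is not an optimal use of model solves, and we determine the optimal error. A surrogate that keeps the dominant subspaces and samples the remainder attains this error. No adaptive randomized algorithm improves on it by more than an absolute constant. The result is sharp simultaneously in the numbers of solves, sensors, and candidates, the dimension of the prediction, and the size of the spectral tail. For eigenvalues decaying like $i^{-\alpha}$ with $\alpha>1$, the error after $n$ solves drops from $n^{-\alpha}$ to $n^{-\alpha-1/2}\sqrt{\log n}$. Without any decay, the cost drops from linear to logarithmic in the number of candidates.

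## 1. Introduction

When only a few measurements can be afforded, their locations largely decide how much can be learned about a physical system. Bayesian optimal experimental design ranks the possible choices by their expected information gain (EIG) [6]. In the goal-oriented version, the information is measured for a predicted quantity of interest (QoI) instead of the whole parameter [2, 17]. For models given by partial differential equations (PDEs), the main cost is the number of forward and adjoint solves. It is therefore attractive to spend these solves once, on a surrogate that is accurate for every design.

Three lines of work bear on such surrogates.

1. Spectral truncation gives error bounds in terms of discarded eigenvalues, for one log-determinant [16] and uniformly over sensor sets [21, 22]. It relies on fast decay, which can fail for wave problems [19].
2. Random sketches and sample covariances have been used for sensor selection [8, 9]. For $r$-sparse least squares with $d$ columns, the optimal size of an oblivious sketch is $\Theta(\epsilon^{-2}r\log(d/r))$ [14]. That result makes no use of decay, and its lower bound does not cover adaptive solves.
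3. A low-rank part has been combined with a sampled remainder in ensemble filtering [11] and in the estimation of a single trace [15] or log-determinant [7].

This paper concerns the setting of Wu, Chen, and Ghattas [22], where $r$ of $d$ candidate sensors are chosen for a linear Gaussian model with a $p$-dimensional QoI. They truncate two matrices, with eigenvalues $\zeta_i$ and $\lambda_i$, at ranks $k$ and $l$. For unit noise variance, their main theorem bounds the EIG error of every design by

$$\frac12\sum_{i=k+1}^{d}\log(1+\zeta_i)+\frac12\sum_{i=l+1}^{l+k}\log(1+\lambda_i\zeta_1).\tag{1.1}$$

The arXiv version prints $k$ as the upper limit of the second sum. Section 3.2 shows that this needs correcting. We know of no earlier result that identifies the best uniform error for a given number of solves.

**Contributions.** Let $q=\min\{p,r\}$, and let $\tau$ bound the sum of the eigenvalues beyond some index $l\ge r$. For $18l\le n\le d/C$, we prove that the smallest worst-case uniform error achievable with $n$ solves is, up to absolute constants,

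$$\mathcal E_q(n,\tau):=\frac{\tau}{n+\tau}\sqrt{\frac{qr}{n}\,\log\frac{e\min\{d,\;e^{q}(n+\tau)\}}{r}},\tag{1.2}$$

whenever this number is at most one. The upper bound (Theorem 3.3) is attained by a positive semidefinite low-rank surrogate, so the online stage of [22] applies unchanged. The lower bound (Theorem 4.1) holds for all adaptive randomized algorithms. The same result, with $q=r$, holds for the classical EIG of [21]. Two consequences are as follows.

| Setting | Truncation [22] | This paper (optimal) |
|---|---|---|
| Error after $n$ solves, decay $i^{-\alpha}$, fixed $p,r$ | $n^{-\alpha}$ | $n^{-\alpha-1/2}\sqrt{\log n}$ |
| Solves for error $\epsilon$, no decay | $d$ | $\min\{d,\ \epsilon^{-2}qr\log(ed/r)\}$ |

The idea of sampling the remainder comes from the third line of work above. For $p=1$, the upper bound in the last row essentially follows from [14], because a posterior variance is a regression residual. What is new is the rate (1.2) and the matching lower bound.

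Section 2 fixes the setting, Section 3 analyzes the surrogate, and Section 4 proves that it is optimal.

## 2. Background

### 2.1. Linear Bayesian inverse problem

The data at the $d$ candidate sensors and the QoI are

$$\mathbf y=F_d\mathbf m+\boldsymbol\epsilon,\qquad \boldsymbol\rho=P\mathbf m\in\mathbb R^p.$$

The parameter $\mathbf m\in\mathbb R^{d_m}$ has a Gaussian prior with covariance $\Gamma_{\rm pr}$. The noise is Gaussian and independent of $\mathbf m$, with diagonal covariance $\Gamma_{\rm n}\succ0$. We assume that $\Sigma_{\rm pr}=P\Gamma_{\rm pr}P^T$ is invertible and set

$$\tilde F=\Gamma_{\rm n}^{-1/2}F_d\Gamma_{\rm pr}^{1/2},\qquad \Pi=\Gamma_{\rm pr}^{1/2}P^T\Sigma_{\rm pr}^{-1}P\Gamma_{\rm pr}^{1/2},$$

$$H=\tilde F\Pi\tilde F^T,\qquad D=\tilde F(I-\Pi)\tilde F^T .$$

Here $\Pi$ is an orthogonal projector of rank $p$. The matrices $H$ and $D$ are the noise-whitened versions of $\mathbf H_d^\rho$ and $\Delta\mathbf H_d$ in [22]. Their eigenvalues are $\zeta_1\ge\zeta_2\ge\cdots$ and $\lambda_1\ge\lambda_2\ge\cdots$, continued by zeros.

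A *solve* is one product with $F_d$ or $F_d^T$. In our algorithm each solve is accompanied by one application of $\Pi$ and one of $\Gamma_{\rm pr}^{1/2}$. In the lower bound these applications are free.

### 2.2. Expected information gain for sensor placement

A design $W\in\mathbb R^{r\times d}$ consists of $r$ distinct rows of the identity. Their order is immaterial, so there are $\binom dr$ designs. Write $M[W]=WMW^T$. By [22, §3.2], the goal-oriented EIG is

$$\Psi(W)=\psi(H[W],D[W]),\qquad \psi(A,B):=\tfrac12\log\det(I+B+A)-\tfrac12\log\det(I+B).\tag{2.1}$$

Equivalently, $\psi(A,B)=\frac12\log\det(I+A^{1/2}(I+B)^{-1}A^{1/2})$. Thus $\psi$ increases in $A$ and decreases in $B$ in the Loewner order. The classical EIG is the case $P=I$, for which $D=0$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries.

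## 3. Goal-oriented optimal experimental design

### 3.1. Perturbation of the expected information gain

All of our estimates use the function

$$\phi(N,E):=-\log\det\big(I-N^{1/2}E(I+E)^{-1}N^{1/2}\big),\qquad 0\preceq N\preceq I,\quad E\succ -I .$$

Note that $\phi(I,E)=\log\det(I+E)$.

**Lemma 3.1.** *Let $\Lambda\succ0$, $J\succeq0$, $\Lambda'=\Lambda^{1/2}(I+E)\Lambda^{1/2}\succ0$, and $N=I-(I+\Lambda^{-1/2}J\Lambda^{-1/2})^{-1}$. Then*

$$\log\frac{\det(\Lambda+J)}{\det\Lambda}-\log\frac{\det(\Lambda'+J)}{\det\Lambda'}=\phi(N,E).\tag{3.1}$$

*Moreover, for any $0\preceq N\preceq I$ and symmetric $E$ with $\|E\|\le1/3$,*

$$|\phi(N,E)-\operatorname{tr}(NE)|\le4\|E\|^2\operatorname{tr}N.\tag{3.2}$$

*Proof.* Put $\tilde J=\Lambda^{-1/2}J\Lambda^{-1/2}$. The left side of (3.1) is minus the log-determinant of

$$(I+\tilde J)^{-1}(I+\tilde J+E)(I+E)^{-1}=I-NE(I+E)^{-1},$$

which proves (3.1).

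For (3.2), let $Z=N^{1/2}E(I+E)^{-1}N^{1/2}$. Since $\|Z\|\le1/2$,

$$|\phi(N,E)-\operatorname{tr}Z|\le\|Z\|_F^2\le\tfrac94\|E\|^2\operatorname{tr}N.$$

Also $|\operatorname{tr}Z-\operatorname{tr}(NE)|=\operatorname{tr}(NE^2(I+E)^{-1})\le\frac32\|E\|^2\operatorname{tr}N$. Adding the two bounds gives (3.2). ∎

### 3.2. Low-rank approximation by truncation

We first determine what truncation can achieve. Let $H_k$ and $D_l$ keep the $k$ and $l$ dominant eigenpairs, and let $\Psi_{k,l}(W)=\psi(H_k[W],D_l[W])$.

**Proposition 3.2.** *For all $k$, $l$, and $W$,*

$$-\frac12\sum_{i=1}^{\min\{k,r\}}\log\Big(1+\frac{\zeta_i\lambda_{l+i}}{1+\zeta_i+\lambda_{l+i}}\Big)\le\Psi(W)-\Psi_{k,l}(W)\le\frac12\sum_{i=1}^r\log(1+\zeta_{k+i}).$$

*If $k\ge q$ and $d\ge l+r$, then for any prescribed spectra the left inequality is an equality for some problem and design.*

*Proof.* By monotonicity of $\psi$, the error is at most $\psi(H[W],D_l[W])-\Psi_{k,l}(W)$. This equals

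$$\tfrac12\log\det\big(I+\Lambda^{-1/2}(H-H_k)[W]\Lambda^{-1/2}\big),\qquad \Lambda=I+(D_l+H_k)[W]\succeq I.$$

The right inequality follows by interlacing.

In the other direction, $\Psi_{k,l}(W)-\Psi(W)\le\Psi_{k,l}(W)-\psi(H_k[W],D[W])=\frac12\phi(N,E)$. Here (3.1) is applied with $\Lambda=I+D_l[W]$, $\Lambda'=I+D[W]$, and $J=H_k[W]$. The $i$th eigenvalue of $N$ is at most $\zeta_i/(1+\zeta_i)$ and vanishes for $i>k$. The $i$th eigenvalue of $E(I+E)^{-1}\succeq0$ is at most $\lambda_{l+i}/(1+\lambda_{l+i})$.

The eigenvalues of a product of two positive semidefinite matrices are weakly majorized by the products of their ordered eigenvalues [3, Ch. III]. Since $-\log(1-x)$ is increasing and convex, the left inequality follows.

For equality, take $H$ and $D$ diagonal, with entries $\zeta_i$ and $\lambda_{l+i}$ at the $i$th selected sensor. Any pair $H=BB^T$, $D=GG^T$ with $B\in\mathbb R^{d\times p}$ arises from $F_d=[B\ \,G]$, $P=[I\ \,0]$, and identity covariances. ∎

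Proposition 3.2 implies (1.1). For $p=k=1\le l$, the bound as printed in [22] is zero, whereas the equality case has positive error when $\zeta_1\lambda_{l+1}>0$. The equality case also shows that for $\zeta_1\ge1$ no analysis of truncation can give an error below order $\min\{1,\lambda_{l+1}\}$. A better rate requires a different surrogate.

### 3.3. Low-rank approximation with a sampled remainder

**Algorithm 3.1** (approximation of $M=GG^T$, for $G\in\mathbb R^{d\times d_m}$ and an integer $n\ge1$).

1. Draw independent Gaussian matrices $\Omega_0\in\mathbb R^{d\times4n}$ and $\Omega\in\mathbb R^{d_m\times n}$.
2. Compute an orthonormal basis $V$ of the range of $G^T\Omega_0$.
3. With $Y:=G(I-VV^T)$, compute $GV$ and $Y\Omega$.
4. Return $\hat M=(GV)(GV)^T+\frac1n(Y\Omega)(Y\Omega)^T$ in factored form.

Let $\hat H$ be the output for $G=\tilde F\Pi$ and $n=k$. Let $\hat D$ be an independent output for $G=\tilde F(I-\Pi)$ and $n=l$. The surrogate is

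$$\hat\Psi(W):=\psi(\hat H[W],\hat D[W]).$$

It costs at most $9(k+l)$ solves offline and none online. Its two matrices have ranks at most $5k$ and $5l$. We use the convention $\mathcal E_q(n,0)=0$ in (1.2).

**Theorem 3.3.** *Let $k\ge q$, $l\ge r$, $\tau_H=\sum_{i>k}\zeta_i$, and $\tau_D=\sum_{i>l}\lambda_i$. If $\mathcal E_r(k,\tau_H)\le c$ and $\mathcal E_q(l,\tau_D)\le c$, then with probability at least $9/10$,*

$$\max_W|\Psi(W)-\hat\Psi(W)|\le C\Big(\mathcal E_r(k,\tau_H)+\frac{\zeta_1}{1+\zeta_1}\,\mathcal E_q(l,\tau_D)\Big).\tag{3.3}$$

*Proof.* We recall five standard facts, which can be found in [4, 20], and then prove three lemmas. For a bounded set $\mathcal T$ of matrices or vectors, let $w(\mathcal T)=\mathbb E\sup_{T\in\mathcal T}\langle T,\Gamma\rangle$ with $\Gamma$ Gaussian.

**Proposition 3.4.**

- **(G1)** *(Sudakov–Fernique) If the increments of one centered Gaussian process are bounded in $L^2$ by those of another, then its expected supremum is no larger.*
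- **(G2)** *(Sudakov) If $m$ centered, jointly Gaussian variables have pairwise $L^2$ distances at least $\delta$, their expected maximum is at least $c\delta\sqrt{\log m}$.*
- **(G3)** *(Concentration) A $1$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $1$, and each tail of $f-\mathbb Ef$ beyond $u$ has probability at most $e^{-u^2/2}$. For $m$ such functions, $\mathbb E\max_if_i\le\max_i\mathbb Ef_i+\sqrt{2\log m}$.*
- **(G4)** *(Chevet) If $\Omega$ is Gaussian with $n$ columns, then $\mathbb E\sup_{x\in\mathcal K}|\Omega^Tx|\le C(w(\mathcal K)+\sqrt n\sup_{x\in\mathcal K}|x|)$.*
- **(G5)** *An $h\times s$ Gaussian matrix with $h\le s$ has expected norm at most $\sqrt h+\sqrt s$. With probability at least $1-2e^{-u^2/2}$, all its singular values lie within $\sqrt h+u$ of $\sqrt s$.*

In the three lemmas, $q$ is any integer in $[1,r]$, $n\ge r$, and $\tau>0$. Put

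$$\theta=\frac\tau{n+\tau},\qquad \nu=\min\{d,n+\tau\},\qquad \ell_0=\log\frac{e\nu}r,\qquad \ell_q=\min\Big\{\log\frac{ed}r,\ q+\ell_0\Big\}.$$

Then $1\le\ell_0\le\ell_q$ and $\mathcal E_q(n,\tau)=\theta\sqrt{qr\ell_q/n}$. We also have

$$\mathcal E_q(n,\tau)\le1\quad\Longrightarrow\quad r\ell_0\le4n.\tag{3.4}$$

Indeed, if $\tau\le n$ then $r\ell_0\le\nu\le2n$, and if $\tau>n$ then $\theta>1/2$.

In the first two lemmas, $Y\in\mathbb R^{d\times d_m}$ is fixed and $R=YY^T$ satisfies, for some $\vartheta>0$,

$$R\preceq\vartheta(I+R),\qquad\operatorname{tr}R\le\vartheta(n+\tau).\tag{3.5}$$

Define

$$\mathcal T_q=\{Y^TX:\ X\in\mathbb R^{d\times q}\text{ has at most }r\text{ nonzero rows},\ X^T(I+R)X\preceq I\}.$$

For $T=Y^TX\in\mathcal T_q$ we have $\|X\|_F^2\le q$, $\|T\|^2\le\vartheta$, and $\|T\|_F^2\le q\vartheta$.

**Lemma 3.5.** $w(\mathcal T_q)\le C\sqrt{\vartheta qr(q+\ell_0)}$.

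*Proof.* Call an index $i$ *heavy* if $R_{ii}>\vartheta$, and *light* otherwise. By (3.5) there are at most $\nu$ heavy indices, and the light diagonal entries sum to at most $\vartheta\nu$. Let $\mathcal L$ be the set of matrices $Y^TX$ for which $\|X\|_F^2\le q$ and $X$ has at most $r$ nonzero rows, all of them light.

Row $i$ of $Y\Gamma$ has squared norm $R_{ii}\chi_i$ with $\chi_i\sim\chi_q^2$. Let $u=4(q+\ell_0)$. For light $i$ we have $R_{ii}\chi_i\le\vartheta u+R_{ii}(\chi_i-u)_+$, and

$$\mathbb E(\chi_i-u)_+\le4\,\mathbb Ee^{(\chi_i-u)/4}=4\cdot2^{q/2}e^{-q-\ell_0}\le4r/\nu .$$

Since $\langle Y^TX,\Gamma\rangle=\langle X,Y\Gamma\rangle$, the Cauchy–Schwarz inequality gives

$$w(\mathcal L)^2\le q(r\vartheta u+4\vartheta r)\le8\vartheta qr(q+\ell_0).$$

By (G2), $\mathcal L$ contains a $\sqrt{q\vartheta}$-net $\mathcal Z$ in the Frobenius norm with $\log|\mathcal Z|\le Cr(q+\ell_0)$.

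Split $T\in\mathcal T_q$ as $T_1+T_2$ according to the heavy and light rows of $X$. Then $T_2\in\mathcal L$. Let $Z\in\mathcal Z$ be nearest to $T_2$, and write

$$T=(T_1+Z)+(T_2-Z).$$

The second term lies in $\mathcal L-\mathcal L$, which has width $2w(\mathcal L)$. The first term has Frobenius norm at most $2\sqrt{q\vartheta}$. It lies in a subspace of dimension at most $qr+1$ that is determined by $Z$ and by a set of at most $r$ heavy indices. There are at most $|\mathcal Z|(e\nu/r)^r$ such subspaces. Applying (G3) to the norms of the projections of $\Gamma$ onto them gives

$$w(\mathcal T_q)\le2\sqrt{q\vartheta}\Big(\sqrt{qr+1}+\sqrt{2\log|\mathcal Z|+2r\ell_0}\Big)+2w(\mathcal L),$$

which proves the lemma. ∎

The next lemma adapts to matrix-valued index sets the decoupling and comparison argument of van Handel [18, §5]. He used it to prove the Koltchinskii–Lounici bound for sample covariances [12]. For the decoupling step see also [13].

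**Lemma 3.6.** *Let $0\in\mathcal T\subset\mathcal T_q$ and let $\Omega\in\mathbb R^{d_m\times n}$ be Gaussian. Then*

$$\mathbb E\sup_{T\in\mathcal T}\Big|\operatorname{tr}\,T^T\big(\tfrac1n\Omega\Omega^T-I\big)T\Big|\le\frac Cn\,w(\mathcal T)\big(\sqrt{\vartheta n}+w(\mathcal T_1)\big).$$

*Proof.* Let $\Omega'$ be an independent copy of $\Omega$. By Jensen's inequality, replacing $I$ by $\frac1n\Omega'\Omega'^T$ can only increase the left side. Passing to $(\Omega\pm\Omega')/\sqrt2$ shows that $\Omega\Omega^T-\Omega'\Omega'^T$ has the law of $\Omega\Omega'^T+\Omega'\Omega^T$. By symmetry, and because $0\in\mathcal T$, the left side is therefore at most

$$\frac4n\,\mathbb E\sup_{T\in\mathcal T}\langle TT^T\Omega',\Omega\rangle.$$

Fix $\Omega'$ and put $\beta=\sup_{T\in\mathcal T}\|T^T\Omega'\|$. The identity $TT^T-SS^T=(T-S)T^T+S(T-S)^T$ gives, for $S,T\in\mathcal T$,

$$\|(TT^T-SS^T)\Omega'\|_F^2\le2\beta^2\|T-S\|_F^2+2\vartheta\|\Omega'^T(T-S)\|_F^2 .$$

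Hence, by (G1), with an independent Gaussian $\Gamma'\in\mathbb R^{n\times q}$,

$$\mathbb E_\Omega\sup_T\langle TT^T\Omega',\Omega\rangle\le\sqrt2\,\beta\,w(\mathcal T)+\sqrt{2\vartheta}\;\mathbb E_{\Gamma'}\sup_T\langle T\Gamma'^T,\Omega'\rangle .$$

Now average over $\Omega'$. Since $Tv\in\mathcal T_1$ for $|v|\le1$, (G4) gives $\mathbb E\beta\le C(\sqrt{\vartheta n}+w(\mathcal T_1))$. For fixed $\Gamma'$, (G1) gives $\mathbb E_{\Omega'}\sup_T\langle T\Gamma'^T,\Omega'\rangle\le\|\Gamma'\|w(\mathcal T)$. Finally, $\mathbb E\|\Gamma'\|\le2\sqrt n$ by (G5). ∎

**Lemma 3.7.** *Let $\hat M$ be the output of Algorithm 3.1, and let $\tau$ be the sum of the eigenvalues of $M$ beyond the $n$th. Let $0<\kappa\le1$. For each design fix $\Lambda_W\succeq I+M[W]$ and a matrix $0\preceq N_W\preceq\kappa I$ of rank at most $q$. Put*

$$E_W=\Lambda_W^{-1/2}(\hat M-M)[W]\Lambda_W^{-1/2}.$$

*If $\mathcal E:=\mathcal E_q(n,\tau)\le c$, then $\max_W|\phi(N_W,E_W)|\le C\kappa\mathcal E$ with probability at least $19/20$.*

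*Proof.* By Appendix A, with probability at least $39/40$ the matrix $Y$ of the algorithm satisfies (3.5) with $\vartheta=320^2\theta$. Condition on such a $Y$. Note that $R\preceq M$ and

$$\hat M-M=Y\big(\tfrac1n\Omega\Omega^T-I\big)Y^T.$$

Lemma 3.5 and (3.4) give $w(\mathcal T_1)\le C\sqrt{\vartheta r\ell_0}\le C\sqrt{\vartheta n}$.

Write $N_W=\kappa U_WU_W^T$ with $U_W\in\mathbb R^{r\times q}$ and $\|U_W\|\le1$. Because $\Lambda_W\succeq I+R[W]$, the matrix $T_W=Y^TW^T\Lambda_W^{-1/2}U_W$ belongs to $\mathcal T_q$. Let $\mathcal T$ consist of $0$ and all the $T_W$. It has at most $1+\binom dr$ elements, so (G3) gives $w(\mathcal T)\le C\sqrt{\vartheta qr\log(ed/r)}$. Together with Lemma 3.5, this gives $w(\mathcal T)\le C\sqrt{\vartheta qr\ell_q}$. Lemma 3.6 then yields

$$\mathbb E\max_W|\operatorname{tr}(N_WE_W)|\le C\kappa\vartheta\sqrt{qr\ell_q/n}\le C\kappa\mathcal E .$$

For $|v|\le1$ the vector $Y^TW^T\Lambda_W^{-1/2}v$ belongs to $\mathcal T_1$. Lemma 3.6, applied to $\mathcal T_1$, therefore yields

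$$\mathbb E\max_W\|E_W\|\le C\vartheta\sqrt{r\ell_0/n}\le C\mathcal E/\sqrt q .$$

By Markov's inequality, both maxima are at most $80$ times these bounds with probability at least $39/40$. For small $c$ we then have $\|E_W\|\le1/3$. The claim follows from (3.2) and $\operatorname{tr}N_W\le\kappa q$. ∎

We now complete the proof of the theorem. If a tail sum vanishes, the corresponding approximation is exact almost surely. This covers $\hat H$ when $k<r$, because then $k\ge p$. Split the error as

$$\Psi(W)-\hat\Psi(W)=\underbrace{\psi(H[W],D[W])-\psi(H[W],\hat D[W])}_{(a)}+\underbrace{\psi(H[W],\hat D[W])-\psi(\hat H[W],\hat D[W])}_{(b)} .$$

By (3.1) with $\Lambda_W=I+D[W]$ and $J=H[W]$, we have $(a)=\frac12\phi(N_W,E_W)$. Here $N_W$ has rank at most $q$ and norm at most $\zeta_1/(1+\zeta_1)$. Lemma 3.7 with $M=D$ and $n=l$ gives the second term of (3.3).

For $(b)$, condition on $\hat D$ and take $M=H$ and $\Lambda_W=I+\hat D[W]+H[W]$. Then $(b)=-\frac12\phi(I,E_W)$. Lemma 3.7 with $n=k$, $\kappa=1$, and $r$ in place of $q$ gives the first term. A union bound finishes the proof. ∎

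The success probability can be raised to $1-\delta$ by taking the pointwise median of $O(\log(1/\delta))$ independent surrogates. If more than half of them satisfy (3.3), so does their median. Because the bound is uniform, it also applies to a design chosen by optimizing $\hat\Psi$. The true optimality gap of such a design exceeds its surrogate gap by at most twice the right side of (3.3).

## 4. Optimality and scalability

### 4.1. A lower bound for adaptive solves

An *algorithm with $n$ solves* is given $\Gamma_{\rm pr}$, $\Gamma_{\rm n}$, and $P$. It makes at most $n$ solves, which may be randomized and may depend on earlier answers. It then returns an arbitrary function $\tilde\Psi$ of the design.

**Theorem 4.1.** *Let $n\ge r$, $d\ge Cn$, $p\ge1$, and $\tau>0$. For every algorithm with $n$ solves there is a problem such that*

1. *$\operatorname{rank}H\le q$, $\operatorname{rank}D\le Cn$, and the eigenvalues of $H+D$ beyond the $r$th sum to at most $\tau$;*
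2. *with probability at least $2/5$, $\ \max_W|\Psi(W)-\tilde\Psi(W)|\ge c\min\{1,\mathcal E_q(n,\tau)\}$.*

*Proof.* We construct two random problems that give the algorithm identical answers but have different EIGs. Three absolute constants are fixed in turn: $C_0$ large, $C_1$ large, and $\eta$ small. We assume $d\ge3C_0n$. The function $\mathcal E_q(n,\cdot)$ is continuous and increasing and vanishes at zero. After decreasing $\tau$ we may therefore assume $\mathcal E_q(n,\tau)\le1$.

**Step 1: parameters.** If $r=1$, put $g=h=1$. Otherwise put

$$g=\max\{1,\min\{q,\lfloor r/96\rfloor\}\},\qquad h=g\lfloor r/(2g)\rfloor\le r/2 .$$

Then $g\asymp q$, $h\asymp r$, $g$ divides $h$, and either $g=1$ or $h\ge48g$. Define

$$K=\Big\lfloor\frac{\min\{d/3,\ C_0(n+\tau)\}}h\Big\rfloor,\qquad b=\min\Big\{g,\Big\lfloor\log_2\frac d{3h}\Big\rfloor\Big\},\qquad L=h(\log K+b).$$

We have $hK\ge C_0n/2$ and $K\ge C_0/2$. Moreover, $\log K\asymp\ell_0$ and $b\asymp\min\{q,\log(ed/r)\}$. Together with (3.4), this gives

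$$L\asymp r\ell_q,\qquad h\log K\le Cn,\qquad L\le Cgn,\tag{4.1}$$

with constants depending only on $C_0$.

**Step 2: a packing.** A *label* is a pair $\omega=(j,A)$ with $j\in\{1,\dots,K\}^h$ and $A\in\mathbb R^{h\times g}$. Row $a_i^T$ of $A$ has entries $\pm\sqrt{g/(hb)}$ in columns $i+1,\dots,i+b$ modulo $g$, and zeros elsewhere. Thus $|a_i|^2=g/h$, and the columns of $A$ are unit vectors. There are $K^h2^{hb}\le e^L$ labels.

Index the coordinates of $\mathbb R^{hK}$ by pairs, and let $S\in\mathbb R^{h\times hK}$ select the coordinates $(i,j_i)$. Put

$$\tilde A=S^TA,\qquad N_\omega=I-(I+AA^T)^{-1},\qquad M_\omega=S^TN_\omega S .$$

Then $\operatorname{rank}M_\omega\le g$, $0\preceq M_\omega\preceq I$, and $M_\omega^2\preceq M_\omega\preceq\tilde A\tilde A^T$.

**Lemma 4.2.** *Let $Q$ be an orthogonal projector on $\mathbb R^{hK}$ whose kernel has dimension at most $n$. There is a set $\mathcal P$ of at least $e^{L/200}$ labels such that*

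$$\|Q(M_\omega-M_{\omega'})Q\|_F\ge\sqrt g/24\qquad\text{for all distinct }\omega,\omega'\in\mathcal P.$$

*Proof.* Draw $\omega$ uniformly. Call it *good* if $\operatorname{tr}M_\omega\ge g/6$ and $\|(I-Q)M_\omega\|_F\le\sqrt g/96$.

We have $\mathbb E\|A^TA-I\|_F^2\le\sum_i|a_i|^4\le g$. Hence $\|A^TA\|_F^2\le5g$ with probability at least $3/4$. The Cauchy–Schwarz inequality, applied to the eigenvalues of $A^TA$, gives $g^2\le(g+\|A^TA\|_F^2)\operatorname{tr}M_\omega$. So the first condition holds with probability at least $3/4$.

Given $A$, the matrix $\tilde A=\sum_i\mathbf e_{(i,j_i)}a_i^T$ is a sum of independent terms. Hence

$$\mathbb E_j\|(I-Q)\tilde A\|_F^2\le\|\mathbb E_j\tilde A\|_F^2+\frac gh\sum_i\mathbb E_j|(I-Q)\mathbf e_{(i,j_i)}|^2\le\frac gK+\frac{gn}{hK}\le\frac{4g}{C_0}.$$

Since $M_\omega^2\preceq\tilde A\tilde A^T$, the second condition also holds with probability at least $3/4$ when $C_0$ is large. Thus at least half of the labels are good.

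Fix $\omega'=(j',A')$, and let $\Pi'$ be the orthogonal projector onto the range of $M_{\omega'}$. Suppose that $\omega$ is good and $\|M_\omega-M_{\omega'}\|_F<\sqrt g/12$. Then $(I-\Pi')M_\omega(I-\Pi')$ has rank at most $g$ and Frobenius norm below $\sqrt g/12$, so its trace is below $g/12$. Therefore

$$\|\Pi'\tilde A\|_F^2\ge\operatorname{tr}(\Pi'M_\omega)>g/12.\tag{4.2}$$

We bound the probability of (4.2). The projector $\Pi'$ annihilates $\mathbf e_{(i,j_i)}$ when $j_i\ne j_i'$. So (4.2) forces $j_i=j'_i$ for at least $h/12$ indices, which has probability at most $2^hK^{-h/12}$.

Next fix $j$, and let $\sigma\in\{\pm1\}^{hb}$ list the signs in $A$. Then $\|\Pi'\tilde A\|_F^2=\frac g{hb}\sigma^TZ\sigma$, where $Z$ is block diagonal and its blocks are principal submatrices of $\Pi'$. Each diagonal entry of $\Pi'$ occurs at most $b$ times. Hence $0\preceq Z\preceq I$ and $\operatorname{tr}Z\le bg$. With a standard Gaussian vector $\gamma$,

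$$\mathbb Ee^{\sigma^TZ\sigma/4}=\mathbb Ee^{\sigma^TZ^{1/2}\gamma/\sqrt2}\le\mathbb Ee^{\gamma^TZ\gamma/4}=\det(I-Z/2)^{-1/2}\le e^{bg/2}.$$

Given $j$, the event (4.2) thus has probability at most $e^{bg/2-hb/48}$. This is at most $2e^{-hb/96}$, because either $h\ge48g$ or $g=b=1$.

For large $C_0$, the probability of (4.2) is therefore at most $2^{h+1}K^{-h/12}e^{-hb/96}\le e^{-L/96}$. Let $\mathcal P$ be a maximal set of good labels whose matrices $M_\omega$ are $\sqrt g/12$-separated. By maximality, $|\mathcal P|\ge\frac12e^{L/96}$. This is at least $e^{L/200}$, since $L\ge\log(C_0/2)$. Finally, good labels satisfy $\|M_\omega-QM_\omega Q\|_F\le\sqrt g/48$, and the triangle inequality gives the stated separation. ∎

**Step 3: a random problem.** Let $s=C_1n$ with $C_1$ an integer, and let $\vartheta=\eta\theta$. Take identity prior and noise covariances, and

$$\mathbf m=(\boldsymbol\rho,v,z)\in\mathbb R^p\times\mathbb R^h\times\mathbb R^s.$$

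Let $\boldsymbol\rho'$ be the first $g$ entries of $\boldsymbol\rho$. Let $X\in\mathbb R^{hK\times s}$ be Gaussian, with rows $x_{iu}^T$, and let $t>0$. For $r\ge2$ there are three kinds of sensors.

- For $i\le h$ and $u\le K$, sensor $(i,u)$ measures $tv_i+\sqrt{\vartheta/s}\;x_{iu}^Tz$.
- For $i\le h$ and each of the $2^b$ possible values $a$ of $a_i$, sensor $(i,a)$ measures $tv_i+\sqrt{2+\vartheta}\;a^T\boldsymbol\rho'$.
- The remaining sensors, of which there are at least $d/3\ge r$, measure zero.

The design $W_\omega$ consists of the sensors $(i,j_i)$ and $(i,a_i)$ for $i\le h$, filled up with sensors of the third kind.

For large $t$, only the difference within each pair of sensors is informative. To make this precise, let $B=[I\ \ I]^T$ and $B_\perp=[I\ \ {-I}]^T$. Block inversion shows that for any $\Lambda\succ0$,

$$(\Lambda+t^2BB^T)^{-1}\to B_\perp(B_\perp^T\Lambda B_\perp)^{-1}B_\perp^T\qquad(t\to\infty).$$

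Take $\Lambda=\operatorname{diag}(I+\frac\vartheta sSXX^TS^T,\,I)$. For each $X$ we find that $\Psi(W_\omega)$ converges to

$$\Psi_X(\omega):=\tfrac12\log\det\big(I+A^T(I+E_\omega)^{-1}A\big),\qquad E_\omega=\frac\vartheta{2+\vartheta}\Big(\frac1sSXX^TS^T-I\Big).$$

For $r=1$, let sensor $(1,u)$ instead measure $(\sqrt{2+\vartheta}\,\boldsymbol\rho'+\sqrt{\vartheta/s}\,x_{1u}^Tz)/\sqrt2$, let all other sensors measure zero, and let $W_\omega$ select $(1,j_1)$. Then $\Psi(W_\omega)=\Psi_X(\omega)$ exactly. In both cases, (3.1) gives

$$2\Psi_X(\omega)=\log\det(I+AA^T)-\phi(N_\omega,E_\omega).\tag{4.3}$$

The rank conditions in property 1 hold by construction. Apart from the columns belonging to $z$, the matrix $F_d$ has at most $r$ nonzero columns. The columns belonging to $z$ have expected squared Frobenius norm at most $\vartheta hK\le\eta C_0\tau$. For $\eta\le1/(100C_0)$, property 1 therefore holds with probability at least $0.99$.

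**Step 4: two problems with the same answers.** We use the principle that a Gaussian matrix remains Gaussian on the directions not yet queried. Its Wishart form underlies the lower bounds in [1, 5].

Each solve can be simulated by one product with $X$ or $X^T$. Let $Q$ project onto the orthogonal complement of the vectors multiplied by $X^T$. Let $Q'$ do the same for the vectors multiplied by $X$. Call the algorithm's random seed together with these products the *transcript*.

The matrix $X_0=X-QXQ'$ is determined by the transcript. Conditionally on the transcript, $QXQ'$ has the law of $QZQ'$ with $Z$ Gaussian. This follows by induction on the number of products. A new product with $X$ reveals only $QZx$ for a known vector $x$ in the range of $Q'$. If $x\neq0$, normalize it. Then $QZx$ is independent of $QZ(Q'-xx^T)$. Products with $X^T$ are treated in the same way.

With independent Gaussian matrices $Z_1$ and $Z_2$, put

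$$T=X_0+QZ_1Q'/\sqrt2,\qquad X^\pm=T\pm QZ_2Q'/\sqrt2 .$$

Each of $X^+$ and $X^-$ has the same joint law with the transcript as $X$. In particular, both are Gaussian, and the algorithm returns the same $\tilde\Psi$ for both. Write $E_\omega^\pm$ for $E_\omega$ evaluated at $X^\pm$. Expanding $X^\pm(X^\pm)^T$ gives

$$\operatorname{tr}\big(N_\omega(E_\omega^+-E_\omega^-)\big)=\frac{2\sqrt2\,\vartheta}{(2+\vartheta)s}\,\xi_\omega,\qquad\xi_\omega:=\langle QM_\omega TQ',Z_2\rangle.\tag{4.4}$$

**Step 5: the two EIGs differ.** Condition on the transcript and take $\mathcal P$ from Lemma 4.2. For distinct $\omega,\omega'\in\mathcal P$, the function $f=\|Q(M_\omega-M_{\omega'})TQ'\|_F$ is $1$-Lipschitz in $Z_1$, and

$$\mathbb Ef^2\ge\frac12\cdot\frac g{24^2}\,(s-n)\ge\frac{gs}{48^2}.$$

For large $C_1$, (G3) gives $\mathbb Ef\ge\sqrt{gs}/50$ and $\mathbb P(f<\sqrt{gs}/100)\le e^{-gs/20000}$. There are at most $e^{2L}$ pairs. By (4.1), for large $C_1$, all of them satisfy $f\ge\sqrt{gs}/100$ with probability at least $0.99$.

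Fix such a $Z_1$. By (G2), $\mu:=\mathbb E_{Z_2}\max_\omega|\xi_\omega|\ge c\sqrt{gsL}$. Moreover, $\max_\omega|\xi_\omega|\ge\mu/100$ with probability at least $0.9$. If every $\xi_\omega$ has standard deviation at most $\mu/10$, this follows from (G3). Otherwise it follows from a single $\xi_\omega$, since $\mathbb P(|\mathcal N(0,1)|<0.1)<0.1$.

Put $\varepsilon=\vartheta\sqrt{gL/s}$. We have shown that, with probability at least $0.89$, the quantity (4.4) has absolute value at least $c_1\varepsilon$ for some $\omega$. The constant $c_1>0$ does not depend on $\eta$ or $t$.

It remains to control the nonlinear terms. By (4.1) we may assume $s\ge9h\log K$. Apply (G5) with $u=2\sqrt{h\log K}$ to each of the $K^h$ matrices $SX^+$, and likewise to each $SX^-$. With probability at least $0.98$,

$$\|E_\omega^\pm\|\le5\vartheta\sqrt{h\log K/s}\le1/3\qquad\text{for all }\omega.$$

By (3.2), (4.3), and $\operatorname{tr}N_\omega\le g$, we obtain with probability at least $0.87$ that

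$$2\max_\omega|\Psi_{X^+}(\omega)-\Psi_{X^-}(\omega)|\ge c_1\varepsilon-200\varepsilon^2 .$$

By (4.1), $\varepsilon\asymp\eta\,\mathcal E_q(n,\tau)\le\eta$, with constants depending only on $C_0$ and $C_1$. For small $\eta$, the right side is thus at least $c_1\varepsilon/2$.

Choose $t$ so large that, for Gaussian $X$, we have $\max_\omega|\Psi(W_\omega)-\Psi_X(\omega)|\le c_1\varepsilon/16$ with probability at least $0.99$. This is possible because there are finitely many labels, and the choice does not involve the algorithm. With probability at least $0.85$, the true EIGs for $X^+$ and $X^-$ then differ by at least $c_1\varepsilon/8$ at some design. On that event, the common output $\tilde\Psi$ has error at least $c_1\varepsilon/16$ for one of the two problems.

Hence the error for $X$ is at least $c_1\varepsilon/16$ with probability at least $0.425$. Discarding the matrices $X$ that violate property 1 leaves probability above $2/5$. Some remaining $X$ therefore satisfies both properties. ∎

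### 4.2. Scalability with respect to the budget and the dimensions

Fix $d$, $r$, and $p$, and leave $d_m$ unrestricted. For a class of problems, let $\operatorname{err}(n)$ be the infimum of the numbers $\epsilon$ for which some algorithm with $n$ solves achieves $\max_W|\Psi-\tilde\Psi|\le\epsilon$ with probability at least $9/10$ on every problem of the class.

**Corollary 4.3.**

**(a)** *Let $l\ge r$ and $18l\le n\le d/C$. On the class $\sum_{i>l}(\zeta_i+\lambda_i)\le\tau$,*

$$\min\{1,\operatorname{err}(n)\}\asymp\min\{1,\mathcal E_q(n,\tau)\}.$$

*The same holds, with $q=r$, for the classical EIG ($P=I$).*

**(b)** *Let $d\ge Cr$ and $0<\epsilon\le c$. On the class of all problems, the number of solves that is necessary and sufficient for error $\epsilon$ is of order*

$$\min\{d,\ \epsilon^{-2}qr\log(ed/r)\}.$$

**(c)** *Let $\alpha>1$, $36r\le n\le d/C$, and $n\ge n_0(\alpha)$. On the class $\zeta_{r+i}+\lambda_{r+i}\le i^{-\alpha}$ for $i\ge1$, up to constants depending only on $\alpha$,*

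$$\operatorname{err}(n)\asymp n^{-\alpha-1/2}\sqrt{qr\log\big(e\min\{d,e^qn\}/r\big)} .$$

*Proof.* For $n\ge r$ the logarithm in (1.2) is at least one. Changing $n$ or $\tau$ by a bounded factor therefore changes $\mathcal E_q(n,\tau)$ by a bounded factor.

(a) Apply Theorem 3.3 with both ranks equal to $n'=\lfloor n/18\rfloor\ge l$. If $p\le n'$ then $\tau_H=0$, and otherwise $q=r$. In both cases (3.3) is at most $C\mathcal E_q(n,\tau)$. If the smallness hypothesis of the theorem fails, then $\mathcal E_q(n,\tau)\ge c$ and the upper bound is trivial. The lower bound is Theorem 4.1.

For the classical EIG, the upper bound is the same. For the lower bound, consider the problems with property 1 constructed in Theorem 4.1 for $p=r$. By (2.1), $\Psi$ is the difference of the classical EIGs of $F_d$ and $F_d(I-\Pi)$, and both of these belong to the class. A classical algorithm with $n$ solves and error $\epsilon$ thus approximates $\Psi$ to error $2\epsilon$, with $2n$ solves and probability at least $4/5$. Hence $2\epsilon\ge c\min\{1,\mathcal E_r(2n,\tau)\}$.

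(b) For every $\tau$ we have $\mathcal E_q(n,\tau)\le\sqrt{qr\log(ed/r)/n}$. Also, $d$ adjoint solves recover $F_d$ exactly. This gives the upper bound. For the lower bound, let $n\le d/C$ and $n'=\max\{n,r\}$. Theorem 4.1 with $\tau=d$ gives

$$\epsilon\ge c\min\Big\{1,\sqrt{qr\log(ed/r)/n'}\Big\}.$$

For small $\epsilon$, this forces $n'\ge c\,\epsilon^{-2}qr\log(ed/r)>r$, and hence $n'=n$.

(c) The tail beyond index $\lfloor n/18\rfloor\ge2r$ is $O_\alpha(n^{1-\alpha})$. For any $n'\ge r$ and $\tau\le n'$ we have $r\ell_q\le rq+2n'$, and so $\mathcal E_q(n',\tau)\le2\tau$. Theorem 3.3 therefore applies for $n\ge n_0(\alpha)$ and gives the upper bound.

For the lower bound, use Theorem 4.1 with $\tau=(Cn)^{1-\alpha}$, where $Cn$ is its bound on the rank of $D$. The resulting problem has $\zeta_{r+i}=0$. It also has $\lambda_{r+i}\le\tau/i\le i^{-\alpha}$ for $i\le Cn$, and $\lambda_{r+i}=0$ for larger $i$. So it belongs to the class. ∎

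None of these rates depends on the parameter dimension, and (1.2) stops depending on the data dimension once $d\ge e^q(n+\tau)$.

To compare with truncation, take $\zeta_1=\dots=\zeta_q=1$ in the equality case of Proposition 3.2, with the other $\zeta_i$ equal to zero. On the class in (c), truncation at ranks $k=l=n$ then has error of order $qn^{-\alpha}$, even with exact eigenpairs. Up to a constant depending on $\alpha$, the sampled surrogate improves on this by a factor of at least $\sqrt{n/(r\log(en/r))}$. If instead all $\lambda_i$ lie in $[1,2]$, truncation has error bounded away from zero for every $l\le d-r$. By (b), a number of solves logarithmic in $d$ suffices for that problem.

## 5. Conclusions

We have determined, up to absolute constants, how accurately a given number of forward and adjoint solves can approximate the goal-oriented EIG over all sensor placements. Spectral truncation does not reach this accuracy. Adding a Gaussian sample of the discarded part does, and it preserves the offline-online structure of [22].

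The results are theoretical, and we have not optimized the constants. For exponentially decaying spectra, the constant factor in the number of solves can outweigh the gain. Our optimality statements concern budgets of at least a constant multiple of $r$ and errors of at most one nat. Finally, Theorem 4.1 concerns approximating the EIG of all designs, and we leave open whether a single near-optimal design can be found with fewer solves.

## Appendix A: The randomized low-rank step

Let $G$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\Omega_0$ be Gaussian with $k_0+p_0\le\min\{d,d_m\}$ columns, where $k_0,p_0\ge2$. Define $V$ and $Y$ from $\Omega_0$ as in Algorithm 3.1, and put $\tau_0=\sum_{i>k_0}\sigma_i^2$. Theorems 10.5 and 10.6 of [10], applied to $G^T$, state that

$$\mathbb E\|Y\|_F\le\Big(1+\frac{k_0}{p_0-1}\Big)^{1/2}\sqrt{\tau_0},\qquad \mathbb E\|Y\|\le\Big(1+\sqrt{\frac{k_0}{p_0-1}}\Big)\sigma_{k_0+1}+\frac{e\sqrt{k_0+p_0}}{p_0}\sqrt{\tau_0}.$$

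Take $k_0=p_0=2n$ and $\tau=\sum_{i>n}\sigma_i^2$. Since $\tau_0\le\tau$ and $\sigma_{2n+1}^2\le\tau/n$, we obtain

$$\mathbb E\|Y\|_F\le2\sqrt\tau,\qquad\mathbb E\|Y\|\le6\sqrt{\tau/n}.$$

If $4n>\min\{d,d_m\}$, then $Y=0$ almost surely and the same bounds hold.

Let $a=320^2$ and $R=YY^T$. By Markov's inequality, $\operatorname{tr}R\le a\tau$ and $\|R\|\le a\tau/n$ hold together with probability at least $1-8/320=39/40$. On this event,

$$R\preceq\frac{a\tau}{n+a\tau}(I+R)\preceq a\theta(I+R),\qquad\operatorname{tr}R\le a\theta(n+\tau).$$

This is (3.5) with $\vartheta=a\theta$.

## References

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, and C. Musco, *Fixed-sparsity matrix approximation from matrix-vector products*, arXiv:2402.09379, 2024.

[2] A. Attia, A. Alexanderian, and A. K. Saibaba, *Goal-oriented optimal design of experiments for large-scale Bayesian linear inverse problems*, Inverse Problems, 34 (2018), 095009.

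[3] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.

[6] K. Chaloner and I. Verdinelli, *Bayesian experimental design: A review*, Statist. Sci., 10 (1995).

[7] A. Cortinovis and D. Toni, *Detecting when one probe vector is enough for preconditioned log-determinant approximation*, arXiv:2601.05778, 2026.

[8] M. Doumbouya, A. Vidard, and O. Zahm, *Certified Bayesian optimal experimental design: From expected information gain to signal-to-noise ratio*, arXiv:2609.32282, 2026.

[9] S. Eswar, V. Rao, and A. K. Saibaba, *Bayesian D-optimal experimental designs via column subset selection*, arXiv:2402.16000, 2024.

[10] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011).

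[11] A. W. Heemink, M. Verlaan, and A. J. Segers, *Variance reduced ensemble Kalman filtering*, Mon. Weather Rev., 129 (2001).

[12] V. Koltchinskii and K. Lounici, *Concentration inequalities and moment bounds for sample covariance operators*, Bernoulli, 23 (2017).

[13] E. Levina and R. Vershynin, *Partial estimation of covariance matrices*, Probab. Theory Related Fields, 153 (2012).

[14] T. Mai, A. Munteanu, C. Musco, A. B. Rao, C. Schwiegelshohn, and D. P. Woodruff, *Optimal sketching bounds for sparse linear regression*, arXiv:2304.02261, 2023.

[15] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, *Hutch++: Optimal stochastic trace estimation*, SOSA, 2021.

[16] A. K. Saibaba, A. Alexanderian, and I. C. F. Ipsen, *Randomized matrix-free trace and log-determinant estimators*, Numer. Math., 137 (2017).

[17] A. Spantini, T. Cui, K. Willcox, L. Tenorio, and Y. Marzouk, *Goal-oriented optimal approximations of Bayesian linear inverse problems*, SIAM J. Sci. Comput., 39 (2017).

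[18] R. van Handel, *Structured random matrices*, arXiv:1610.05200, 2016.

[19] S. Venkat, S. Henneking, and O. Ghattas, *Sensor placement for tsunami early warning via large-scale Bayesian optimal experimental design*, arXiv:2604.08812, 2026.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[21] K. Wu, P. Chen, and O. Ghattas, *A fast and scalable computational framework for large-scale and high-dimensional Bayesian optimal experimental design*, arXiv:2010.15196, 2020.

[22] K. Wu, P. Chen, and O. Ghattas, *An efficient method for goal-oriented linear Bayesian optimal experimental design: Application to optimal sensor placement*, arXiv:2102.06627, 2021. Journal version: SIAM J. Sci. Comput., 45 (2023).
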